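# On the VC Dimension of LAD Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logical analysis of data (LAD) classifies with disjunctive normal forms (DNFs) having few terms of low degree. Jothishwaran et al. estimated the Vapnik–Chervonenkis (VC) dimension of DNFs with $t\le n/3$ cubic terms as $\Theta(t\log n)$. We prove that for $t$ terms of degree $k$ the dimension is $\Theta(t\log(2\binom nk/t))$, for all $t\le\binom nk$ and $k\le n^{1-\varepsilon}$, with constants independent of $k$. For fixed $k\ge2$ and $n^{k-1}\ll t\ll n^k$, we determine it to second order: it equals $t\log_2(e\binom nk/t)+o(t)$. For monotone DNFs this formula holds whenever $\log\log n\ll t\ll n^k$. For cubic DNFs we improve both known bounds throughout that larger range, and show that negated literals change the second-order term when $t$ is small.

## 1. Introduction

A training set with binary features divides finitely many points of the Boolean cube into positive and negative examples. LAD, introduced by Hammer and developed by Crama et al. [1], looks for short conjunctive rules whose disjunction separates the two classes. Boros et al. [2] observed that such rules seem to resist overfitting. To explain this, Jothishwaran et al. [3] estimated the VC dimension of DNFs with $t\le n/3$ cubic terms in $n$ variables as $\Theta(t\log n)$.

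Write $d(n,k,t)$ for the VC dimension of DNFs with at most $t$ terms of degree $k$, and put
$$M=\binom nk,\qquad L=M/t.$$
Throughout, $\log=\log_2$, and $f\ll g$ means $f=o(g)$. The best earlier bounds we know are
$$kt\left\lfloor\log\frac nm\right\rfloor\ \le\ d(n,k,t)\ \le\ t\log(eL)+kt. \tag{1}$$
The lower bound is due to Littlestone [4], and holds for every integer $m\le n$ with $\binom mk\ge t$. The upper bound counts formulas. These bounds already give the leading term when $k$ is fixed and $t\ll n^k$. They leave two questions.

The first is the order of magnitude when $k$ grows and $t>\binom{\lfloor n/2\rfloor}{k}$, where the left side of (1) vanishes. We prove in Theorem 4.3 that
$$d(n,k,t)=\Theta_\varepsilon\big(t\log(2L)\big)\qquad(k\le n^{1-\varepsilon},\ t\le M).$$

The second is the term of order $t$. Define $\gamma$ by
$$d(n,k,t)=t\log(eL)+\gamma t.$$
For fixed $k$, (1) gives at best $-\log e-o(1)\le\gamma\le k$. Theorems 4.4 and 4.6 show the following for $k\ge2$ and $\log\log n\ll t\ll n^k$.

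- We always have $\gamma\ge-o(1)$, and **$\gamma=o(1)$ if $t\gg n^{k-1}$**.
- For cubic terms, $\gamma\le2+o(1)$.
- For cubic terms and $t\le n^\theta$ with fixed $\theta<1/3$, we have $\gamma\ge\log(16/9)-o(1)$.

Several ingredients come from earlier work. The division into blocks follows Littlestone [4]. Our deletion of points of large degree is in the spirit of Kleitman and Winston [5], and linear independence is used as by Frankl and Pach [6]. The random construction adapts the Bernoulli designs and information-density truncation of group testing; see Scarlett and Cevher [7]. Representing all subsets by short unions from an unrestricted family is studied in [8, 9]. The fact that negation does not help dense formulas has an analogue in the enumeration of $k$-SAT functions [10].

## 2. Terms and their traces

Let $\mathcal B=\{0,1\}$. A *literal* is a variable or its negation. A *term of degree $k$* is a conjunction of $k$ literals on distinct variables, and $\operatorname{var}T$ is the set of variables of the term $T$. A term is *monotone* if it contains no negation. There are $2^kM$ terms of degree $k$, of which $M$ are monotone.

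**Definition 2.1.** The hypothesis set $\mathcal H^{(t)}_{n,k}$ consists of the disjunctions of at most $t$ terms of degree $k$ in $n$ variables. The empty disjunction is $0$.

**Definition 2.2.** The *trace* of a term $T$ on $S\subseteq\mathcal B^n$ is $\operatorname{tr}T=\{z\in S:T(z)=1\}$.

Note that distinct terms satisfied by the same point have distinct variable sets.

## 3. Shattering and the VC dimension

**Definition 3.1.** A family $\mathcal T$ of terms *$t$-shatters* $S$ if every subset of $S$ is a union of traces of at most $t$ members of $\mathcal T$.

The VC dimension $d(n,k,t)$ of $\mathcal H^{(t)}_{n,k}$ is the largest size of a set that is $t$-shattered by the terms of degree $k$. We write $d^+(n,k,t)$ when only monotone terms are allowed.

We use two elementary facts. First,
$$\sum_{i\le r}\binom Ni\le(eN/r)^r\qquad(0<r\le N). \tag{2}$$
In particular, $d^+(n,k,t)\le t\log(eL)$ for $t\le M$.

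Second, suppose that $\mathcal T_j$ $t_j$-shatters $S_j$ for each $j$, and that its terms vanish on $S_i$ for $i\ne j$. Then the sets $S_j$ are disjoint, and $\bigcup\mathcal T_j$ $(\sum t_j)$-shatters their union. We call this the *block principle*.

We also need Janson's form of Suen's inequality.

**Theorem 3.2** ([11]). *Let $(I_i)$ be a finite family of indicator variables with a dependency graph; that is, two disjoint subfamilies with no edge between them are independent. Put*
$$\mu=\sum_i\mathbb EI_i,\qquad \Delta=\sum_{\{i,j\}:\,i\sim j}\mathbb E[I_iI_j],\qquad \delta=\max_i\sum_{j\sim i}\mathbb EI_j.$$
*Then $\Pr[\sum_iI_i=0]\le\exp(-\mu+\Delta e^{2\delta})$.*

## 4. The VC dimension of LAD hypothesis sets

We assume $1\le t\le M$ and abbreviate $d=d(n,k,t)$.

### 4.1. The order of magnitude

We first pass to a shattered set in which no point satisfies too many terms.

**Lemma 4.1.** *Let $K\ge1$ and $0<\sigma\le1$. There are a set $S$ with $|S|\ge d-t/(K\sigma)-1$ and a family $\mathcal T$ of $\beta M$ terms of degree $k$ such that:*

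1. *$\mathcal T$ $t$-shatters $S$, and its traces are distinct and nonempty;*
2. *either $\beta\le1$, or each point of $S$ satisfies at most $K\beta^{1+\sigma}L$ members of $\mathcal T$.*

*Consequently,*
$$d\le t\log\big(eL\max\{\beta,1\}\big)+t/(K\sigma)+1. \tag{3}$$

**Proof.** Start with a shattered set of size $d$ and one term for each nonempty trace. While property 2 fails, delete an offending point and all the terms it satisfies. This preserves property 1.

Suppose that a step changes $\beta$ to $\beta'>1$. Then $\beta'\le\beta(1-K\beta^\sigma/t)$, so
$$(\beta')^{-\sigma}\ge\beta^{-\sigma}+K\sigma/t.$$
Every step except possibly the last is of this kind, and $\beta^{-\sigma}\in(0,1)$ while $\beta>1$. Hence there are at most $t/(K\sigma)+1$ steps. Finally, (3) follows from (2). ∎

**Lemma 4.2.** *Let $\mathcal T$ consist of $\beta M$ terms of degree $k$. Suppose that each $T\in\mathcal T$ is satisfied by a point $z_T$ that satisfies at most $D$ members of $\mathcal T$. For an integer $m$ with $k\le m\le n$, put*
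$$A=\sum_{i=1}^k\min\{D(m/n)^i,\ (km)^i\}.$$
*Then, for $0<q\le1$,*
$$q(1-qA)\,\beta\binom mk\le\sum_{i=0}^k\binom mi.$$

**Proof.** Choose a uniformly random set $W$ of $m$ variables. Keep each term whose variables lie in $W$ independently with probability $q$. The expected number of kept terms is $q\beta\binom mk$.

Condition on $T$ being kept. Consider the terms satisfied by $z_T$ that have exactly $i\ge1$ variables outside $\operatorname{var}T$. Each has its variables in $W$ with probability at most $(m/n)^i$. Also, at most $\binom ki\binom{m-k}i\le(km)^i$ of them can have their variables in $W$. Thus $T$ is the only kept term satisfied by $z_T$ with probability at least $1-qA$.

The kept terms with this property are linearly independent as real functions, as evaluation at the points $z_T$ shows. They are multilinear polynomials of degree at most $k$ in the variables of $W$. There are therefore at most $\sum_{i\le k}\binom mi$ of them. Taking expectations proves the lemma. ∎

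**Theorem 4.3.** *Fix $0<\varepsilon<1$. For all sufficiently large $n$, all $1\le k\le n^{1-\varepsilon}$ and all $1\le t\le\binom nk$,*
$$d(n,k,t)=\Theta\Big(t\log\frac{2\binom nk}{t}\Big),$$
*where the implied constants depend only on $\varepsilon$.*

**Proof.** *Upper bound.* Apply Lemma 4.1 with $K=1$ and $\sigma=\varepsilon/4$. By (3), we may assume $\beta>1$. Apply Lemma 4.2 with $D=\beta^{1+\sigma}L$ and $m=3k$. For large $n$,
$$(m/n)^{1-\sigma}(km)^\sigma\le3n^{-\varepsilon(1-\sigma)+2\sigma}\le3n^{-\varepsilon/4}\le\tfrac12.$$
Since $\min\{x,y\}\le x^{1-\sigma}y^\sigma$, this gives $A\le D^{1-\sigma}$.

Take $q=1/(2D^{1-\sigma})$ and use $\sum_{i\le k}\binom{3k}i\le2\binom{3k}k$. We obtain
$$\beta\le8D^{1-\sigma}\le8\beta^{1-\sigma^2}L.$$
Hence $\beta\le(8L)^{1/\sigma^2}$, and (3) gives the upper bound.

*Lower bound.* Put $h=\lfloor n/(2k)\rfloor$. For large $n$ we have $k\le n/4$ and $h\ge\max\{2,n/(4k)\}$. Choose integers $1\le j\le k$ and $1\le r\le\log h$.

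Reserve $j$ disjoint zones of $h$ variables. In each zone, form $\lfloor h/2^r\rfloor$ disjoint groups of $2^r$ variables, and index the variables of each group by the subsets of $[r]$. A *block* consists of one group from each zone and an *address* of $k-j$ variables outside the zones. Its terms are the monotone terms containing the address and one variable from each of its groups.

For $(a,b)\in[j]\times[r]$, give the block a point whose ones are:

- the address;
- all its groups except the $a$th;
- the variables of its $a$th group whose index contains $b$.

The term with indices $Y_1,\dots,Y_j$ is true at this point exactly when $b\in Y_a$. Thus the block $1$-shatters $jr$ points, and its terms vanish on the points of other blocks.

To count blocks, note that $\binom{n-j}{k-j}/M=\binom kj/\binom nj\ge(k/(en))^j$. Also $jh/(n-k)\le2j/(3k)\le2/3$, so
$$\binom{n-jh}{k-j}\Big/\binom{n-j}{k-j}\ge\Big(1-\frac{jh}{n-k}\Big)^k\ge e^{-4j/3}.$$
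The number of blocks is therefore at least
$$\Big(\frac h{2^{r+1}}\Big)^j\binom{n-jh}{k-j}\ge M\big(8e^{7/3}2^r\big)^{-j}\ge M2^{-j(r+7)}.$$
By the block principle, $d\ge tjr$ whenever $j(r+7)\le\log L$.

Let $\ell=\lfloor\log L\rfloor$. If $\ell<8$, it suffices that $d\ge t$, which is seen from $t$ points with exactly $k$ ones. Otherwise take
$$r=\min\{\lfloor\log h\rfloor,\ \ell-7\},\qquad j=\min\{k,\ \lfloor\ell/(r+7)\rfloor\}.$$
If $j=\lfloor\ell/(r+7)\rfloor$, then $jr\ge\ell/16$. If not, then $j=k$ and $r=\lfloor\log h\rfloor$, so $\log L\le k\log(en/k)\le k(r+5)\le6jr$. In both cases $d=\Omega(t\log(2L))$. ∎

### 4.2. Second-order upper bounds

From now on $k\ge2$ is fixed and $n\to\infty$.

**Theorem 4.4.** *Suppose that $t\to\infty$.*

*(a) If $t\gg n^{k-1}$, then $d(n,k,t)\le t\log(eL)+o(t)$.*

*(b) If $k=3$, then $d(n,3,t)\le t\log(eL)+2t+o(t)$.*

**Proof.** Apply Lemma 4.1 with $\sigma=1$ and a fixed $K$, which we let tend to infinity at the end. By (3), we may assume $\beta>1$. Since $\beta\le2^k$, each point satisfies at most $D=4^kKL$ terms of $\mathcal T$.

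(a) Here $D=o(n)$. For fixed $m$, Lemma 4.2 with $q=1$ has $A=o(1)$. Hence
$$\beta\le(1+o(1))\sum_{i\le k}\binom mi\Big/\binom mk.$$
The ratio on the right tends to $1$ as $m\to\infty$, so (3) proves (a).

(b) Here $D=o(n^3)$. Put $s=\log(16M)$, and let $\mathcal T'$ consist of the members of $\mathcal T$ whose traces have at most $s$ points. A uniformly random subset of $S$ contains the trace of a member of $\mathcal T\setminus\mathcal T'$ with probability at most $8M2^{-s}=1/2$. Thus unions of at most $t$ traces from $\mathcal T'$ give at least $2^{|S|-1}$ sets. By (2), it suffices to prove
$$|\mathcal T'|\le(4+o(1))M. \tag{4}$$

Call a quadratic term *short* if its trace has at most $2s$ points. In particular, for literals $a,b,c$, the term $ab$ is short if both $abc$ and $ab\bar c$ belong to $\mathcal T'$. Call $T\in\mathcal T'$ *thin* if it can be written as $abc$, where $ac$ and $bc$ are short and at least one of $ab,\bar ab$ is short.

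Among any five members of $\mathcal T'$ on the same three variables, one is thin. Indeed, at least three of them share a literal $c$. If four do, write the fifth as $ab\bar c$; then $abc$ is thin. If exactly three do, write them as $abc,\bar abc,a\bar bc$. One of the remaining two differs from $\bar a\bar b\bar c$. After interchanging $a$ and $b$ if necessary, it is $ab\bar c$ or $\bar ab\bar c$, and again $abc$ is thin.

So (4) follows once we show that there are $o(n^3)$ thin terms. Fix a small $\eta>0$.

For $z\in S$, view the members of $\mathcal T'$ satisfied by $z$ as triples of literals. Repeatedly choose a pair lying in at least one and at most $\eta^2n$ remaining triples. Charge these triples to the pair, and delete them.

This process deletes every triple. Otherwise, every pair lying in a remaining triple lies in more than $\eta^2n$ of them. Starting from such a pair $ab$, choose successively triples $abx$, $bxy$, $xyv$. This produces more than $(\eta^2n)^3/6$ distinct triples $xyv$, contrary to $D=o(n^3)$.

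Thus every incidence $(z,T)$ with $z\in\operatorname{tr}T$ is charged to a quadratic subterm of $T$. For each $z$, a quadratic term receives at most $\eta^2n$ charges.

For a literal $b$, let $X_b$ be the set of points satisfying more than $\eta n$ short terms of the form $\bar ab$. Double counting gives $|X_b|\le4s/\eta$. For each thin term, fix a representation $T=abc$ as in the definition and put
$$Y_T=\begin{cases}\varnothing&\text{if $ab$ is short},\\ \operatorname{tr}(bc)\setminus X_b&\text{otherwise}.\end{cases}$$
The pairs $(z,T)$ with $z\in(\operatorname{tr}T)\triangle Y_T$ are of three kinds.

- The point $z$ lies in $\operatorname{tr}T$, and the incidence is charged to a short term. There are at most $2n^2\cdot2s\cdot\eta^2n$ such pairs.
- The point $z$ lies in $\operatorname{tr}T\setminus Y_T$, and the incidence is charged to a term that is not short. That term is $ab$, and $z\in X_b$. There are at most $4n^2\cdot(4s/\eta)\cdot\eta^2n$ such pairs.
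- The point $z$ lies in $Y_T\setminus\operatorname{tr}T$. Then $z$ satisfies the short terms $bc$ and $\bar ab$, and $z\notin X_b$. Choosing $(b,c)$, then $z$, then $a$, gives at most $4n^2\cdot2s\cdot\eta n$ such pairs.

The total is at most $28\eta sn^3$. Hence all but $28\sqrt\eta\,n^3$ thin terms satisfy $|(\operatorname{tr}T)\triangle Y_T|\le\sqrt\eta\,s$.

The trace of such a term is determined by $(b,c)$, the case in the definition of $Y_T$, and a subset of $\operatorname{tr}(bc)$ of size at most $\sqrt\eta\,s$. The traces are distinct, so by (2) the number of these terms is at most
$$8n^2\big(2e/\sqrt\eta\big)^{\sqrt\eta\,s}.$$
Since $s=O(\log n)$, this is $o(n^3)$ for small $\eta$. As $\eta$ is arbitrarily small, there are $o(n^3)$ thin terms. ∎

### 4.3. Second-order lower bounds

The next lemma gives conditions under which a family of terms almost attains the counting bound. For weights $w(v)$ on the variables, write $w(J)=\sum_{v\in J}w(v)$.

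**Lemma 4.5.** *Fix $k\ge2$, $0<\varepsilon<1$ and $C\ge1$. Let $u$ be a sufficiently large integer with $u\le(\log R)^{1/4}$, and put $p=1-2^{-1/u}$. Let $\mathcal P$ be a family of $R$ terms of degree $k$. Suppose that its variables carry a product distribution $\nu$ and weights $w(v)\ge\varepsilon$ such that:*

- *(P1) every $T\in\mathcal P$ has $w(\operatorname{var}T)=1$ and is true with probability $p$;*
- *(P2) every set $J$ of variables is contained in $\operatorname{var}T$ for at most $CR^{1-w(J)}$ terms $T\in\mathcal P$;*
- *(P3) if $T\in\mathcal P$ and $\varnothing\ne J\subsetneq\operatorname{var}T$, the literals of $T$ outside $J$ are all true with probability at most $(1-\varepsilon)w(J)$.*

*Then $\mathcal P$ $u$-shatters a set of $u\log(eR/u)-O(\log\log R)$ points.*

**Proof.** Asymptotics are as $u\to\infty$, uniformly in $R$. Put
$$N=\lfloor\log(R^u/u!)-2\log\log R\rfloor,\qquad G=\frac{\varepsilon N}{24u^3}.$$
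By Stirling's formula, $N$ has the required size. Moreover $N\le u\log R$, $N\sim u\log R$, and $G=\Omega(\sqrt{\log R})$. In particular,
$$u\log u+\log\log R=o(G). \tag{5}$$
We construct points $z_1,\dots,z_N$. A formula *fits* $y\in\mathcal B^N$ if its value at $z_i$ is $y_i$ for every $i$.

*Step 1: the random points.* Call $y$ *exceptional* if one of the two labels occurs fewer than $N/u^2$ times. By (2), there are at most $2(eu^2)^{N/u^2}=R^{o(1)}$ exceptional vectors.

By (P2), a term shares a variable with at most $kCR^{1-\varepsilon}$ terms. We can therefore reserve pairwise variable-disjoint terms $T_y\in\mathcal P$, one for each exceptional $y$. Set every literal of $T_y$ equal to $y_i$ at $z_i$, so that $T_y$ fits $y$. Choose all other coordinates of all points independently according to $\nu$.

Let $\mathcal F$ consist of the sets of $u$ pairwise variable-disjoint terms of $\mathcal P$ that avoid the reserved variables. Identify each such set with its disjunction. Every $\phi\in\mathcal F$ is false with probability $(1-p)^u=1/2$ under $\nu$.

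Choosing terms successively, with at most $R^{1-\varepsilon+o(1)}$ excluded each time, gives $|\mathcal F|\sim R^u/u!$. Hence $\mu_0=2^{-N}|\mathcal F|$ is $\Theta((\log R)^2)$.

Let $J$ be a set of at most $ku$ variables. Distribute it among $u$ ordered terms and apply (P2). This gives
$$|\{\psi\in\mathcal F:J\subseteq\operatorname{var}\psi\}|\le u^{ku}C^uR^{u-w(J)}\le\Gamma R^{-w(J)}|\mathcal F|, \tag{6}$$
where $\Gamma=2^{O(u\log u)}$.

*Step 2: the effect of revealing variables.* Fix $\phi\in\mathcal F$ and $\varnothing\ne J\subsetneq\operatorname{var}\phi$. Put $\tau=w(J)/u$, so that $\varepsilon/u\le\tau\le1-\varepsilon/u$. For $z\sim\nu$ and $b\in\mathcal B$, define
$$r_b(z)=2\Pr[\phi(z)=b\mid z_J].$$
Write $r_0=1+\xi$ and $r_1=1-\xi$. Then $\mathbb E\xi=0$ and $|\xi|\le1$.

For $T\in\phi$, let $v_T$ be the probability that its literals outside $J$ are all true. The variables $\Pr[T=1\mid z_J]$, $T\in\phi$, are independent, with means $p$ and second moments $pv_T$. Therefore
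$$1+\mathbb E\xi^2=\mathbb Er_0^2=\prod_{T\in\phi}\Big(1+\frac{p(v_T-p)}{(1-p)^2}\Big).$$
The factor belonging to $T$ is at most $2^{w(J\cap\operatorname{var}T)/u}$. Equality holds if $J$ misses or contains $\operatorname{var}T$, since then $v_T=p$ or $v_T=1$. In the other cases use (P3), $(1-p)^2\ge1-\varepsilon$, and $p\le(\ln2)/u$. Consequently,
$$\mathbb E\xi^2\le\rho:=2^\tau-1.$$

Put $\kappa_b=\mathbb Er_b^{3/2}$. Cauchy–Schwarz gives $\kappa_b\le2^{\tau/2}$. The even part of the binomial series of $(1+\xi)^{3/2}$ has nonnegative coefficients and equals $\sqrt2$ at $\xi=1$. Thus
$$\tfrac12\big((1+\xi)^{3/2}+(1-\xi)^{3/2}\big)\le1+(\sqrt2-1)\xi^2.$$
By the arithmetic–geometric mean inequality,
$$\kappa_0\kappa_1\le\big(1+(\sqrt2-1)\rho\big)^2=1+\rho-(3-2\sqrt2)\rho(1-\rho).$$
Since $\tau\ln2\le\rho\le\tau$, we have $\rho(1-\rho)\ge\varepsilon\ln2/(2u)$. Using $3-2\sqrt2>1/6$ and $1+\rho\le2$, we obtain
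$$\kappa_0\kappa_1\le2^{\tau-\varepsilon/(24u)}.$$

Fix a nonexceptional $y$ and put $Z_{\phi,J}=\prod_ir_{y_i}(z_i)$. Conditional on the $J$-coordinates of all the points, $\phi$ fits $y$ with probability $2^{-N}Z_{\phi,J}$. Pairing at least $N/u^2$ zeros of $y$ with ones gives
$$\mathbb E\big[Z_{\phi,J}^{1/2}\mid\phi\text{ fits }y\big]=\prod_i\kappa_{y_i}\le2^{N\tau/2-G}\le R^{w(J)/2}2^{-G}.$$
By Markov's inequality,
$$\Pr\big[Z_{\phi,J}>R^{w(J)}2^{-G}\mid\phi\text{ fits }y\big]\le2^{-G/2}. \tag{7}$$

*Step 3: some formula fits $y$.* Let $I_\phi$ indicate that $\phi$ fits $y$ and that $Z_{\phi,J}\le R^{w(J)}2^{-G}$ for every nonempty proper $J\subset\operatorname{var}\phi$. Join two formulas if they share a variable. This is a dependency graph for the $I_\phi$.

We apply Theorem 3.2. By (5), (7) and a union bound over $J$, we have $\mu\sim\mu_0$. By (6),
$$\delta\le ku\Gamma R^{-\varepsilon}\mu_0=o(1).$$

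To bound $\Delta$, first suppose that $J=\operatorname{var}\phi\cap\operatorname{var}\psi$ is nonempty and proper. Conditioning on the coordinates in $\operatorname{var}\phi$ and using the definition of $I_\psi$ gives
$$\mathbb E[I_\phi I_\psi]\le2^{-2N}R^{w(J)}2^{-G}.$$
By (5) and (6), these pairs contribute at most $2^{ku}\Gamma2^{-G}\mu_0^2=o(1)$.

Now suppose that $\phi\ne\psi$ have the same variables. Take $T\in\phi\setminus\psi$ and condition on $T$ being true under $\nu$. The terms of $\psi$ remain independent, and at most $k$ of them meet $\operatorname{var}T$. Each of these either contradicts $T$ or, by (P3), is false with probability at least $\varepsilon$. The others are all false with probability at least $1/2$. Hence
$$\nu(\phi\ne\psi)\ge p\varepsilon^k/2.$$
Both formulas have mean $1/2$, so $\nu(\phi=\psi=b)=(1-\nu(\phi\ne\psi))/2$ for each $b$. It follows that
$$\mathbb E[I_\phi I_\psi]\le2^{-N}e^{-p\varepsilon^kN/2}=2^{-N}R^{-\Omega(1)}.$$
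By (6), there are at most $\Gamma$ such $\psi$ for each $\phi$. These pairs also contribute $o(1)$.

Thus $\Delta=o(1)$. The probability that no formula fits $y$ is at most $\exp(-\Omega((\log R)^2))$. This is less than $2^{-N}$, because $N\le(\log R)^{5/4}$. A union bound gives a choice of points for which every $y$ is fitted. These points are necessarily distinct. ∎

**Theorem 4.6.** *Fix $k\ge2$ and suppose that $\log\log n\ll t\ll n^k$.*

*(a) We have $d^+(n,k,t)=t\log(eL)+o(t)$. In particular, $d(n,k,t)\ge t\log(eL)-o(t)$.*

*(b) If $k\ge3$ and $t\le n^\theta$ for a fixed $\theta<1/3$, then*
$$d(n,k,t)\ge t\log(eL)+(k-1)\,t\log(2-2/k)-o(t).$$

**Proof.** Put
$$u_0=\Big\lfloor\min\big\{(\log L)^{1/5},\ \sqrt{t\log\log L}\big\}\Big\rfloor,$$
so that $\log\log L\ll u_0\ll t$.

In each part we construct $b\sim t/u_0$ blocks. Each has $R\sim\lambda M/b\sim\lambda Lu_0$ terms, where $\lambda$ is a constant. Write $t=t_1+\dots+t_b$ with the $t_j$ as equal as possible. Then $t_j\sim u_0$, $t_j\le(\log R)^{1/4}$, and $\log\log R=o(u_0)$.

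We apply Lemma 4.5 to the $j$th block with $u=t_j$, and set all variables not occurring in that block to zero at its points. The block principle then gives a shattered set of size
$$\sum_j\big(t_j\log(eR/t_j)-O(\log\log R)\big)=t\log(e\lambda L)-o(t). \tag{8}$$
It remains to describe the blocks and check the hypotheses.

(a) Let $g$ be largest with $\binom gk\le t/u_0$. Then $1\ll g\ll n$ and $b=\binom gk\sim t/u_0$. Form $g$ disjoint groups of $m=\lfloor n/g\rfloor$ variables. Each choice of $k$ groups is a block, whose terms take one unnegated variable from each chosen group. Terms of one block vanish at the points of every other block. Also $R=m^k\sim M/b$, so $\lambda=1$.

Give every variable weight $1/k$ and make it true with probability $p^{1/k}=o(1)$. Conditions (P1)–(P3) hold with $C=1$ and $\varepsilon=1/(2k)$. Thus (8) gives the lower bound, and (2) gives the upper bound.

(b) Let $b=\lfloor t/u_0\rfloor$. Form $b$ disjoint groups of $m=\lfloor n/(kb)\rfloor$ variables, and a further set $V$ of $\lfloor(k-1)n/k\rfloor$ variables. A term of the $j$th block consists of one unnegated variable from the $j$th group and any $k-1$ literals on distinct variables of $V$. These terms vanish at the points of other blocks, and
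$$R=m\,2^{k-1}\binom{|V|}{k-1}\sim(2-2/k)^{k-1}M/b.$$

Make each group variable true with probability $2^{k-1}p$, and each variable of $V$ true with probability $1/2$. Give them weights
$$\alpha=\frac{\log m}{\log R}\qquad\text{and}\qquad\frac{1-\alpha}{k-1},$$
respectively. Then (P1) holds. Since $R^\alpha=m$ and $R^{(1-\alpha)/(k-1)}=\Theta(n)$, so does (P2), with a constant $C$. Moreover,
$$\frac{1-\theta}{k-\theta}-o(1)\le\alpha\le\frac1k+o(1),\qquad \frac{1-\theta}{k-\theta}>\frac2{3k-1}\ge2^{1-k}.$$
We can therefore fix $\varepsilon>0$ smaller than both weights and than $(\alpha-2^{1-k})/(k-1)$.

If $J$ omits the group variable of a term, the probability in (P3) is $o(1)$, as required. Otherwise $J$ omits $i$ variables of $V$, where $1\le i\le k-1$, and the probability is $2^{-i}$. By convexity,
$$2^{-i}\le1-\frac i{k-1}(1-2^{1-k})\le1-\frac i{k-1}(1-\alpha)-\varepsilon=w(J)-\varepsilon\le(1-\varepsilon)w(J).$$
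Thus (P3) holds, and (8) applies with $\lambda=(2-2/k)^{k-1}$. ∎

Combining Theorems 4.4(a) and 4.6(a) gives the second-order formula.

**Corollary 4.7.** *For fixed $k\ge2$ and $n^{k-1}\ll t\ll n^k$,*
$$d(n,k,t)=t\log\frac{e\,n^k}{k!\,t}+o(t).$$

In [3], a hypothesis has exactly $t$ distinct terms. Our second-order bounds also hold with that convention. The upper bounds are inherited. For the lower bounds, reserve $r=o(n)$ variables with $r\binom{n-r}{k-1}\ge t$, set them to zero, and pad each formula with monotone terms that contain one of them. Replacing $n$ by $n-r$ changes $t\log(eL)$ by only $o(t)$.

## 5. Comparison of the bounds for cubic terms

The table gives the bounds on $\gamma$ in
$$d(n,3,t)=t\log\frac{e\,n^3}{6t}+\gamma t,$$
with $o(1)$ terms omitted. Here $t\gg\log\log n$, and $\theta<1/3$ is fixed. The earlier lower bound is shown in its most favourable case, with no loss from rounding.

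| Number of terms | From (1) | This paper |
|---|---|---|
| $t\le n^\theta$ | $-\log e\le\gamma\le3$ | $\log(16/9)\le\gamma\le2$ |
| $t=O(n^2)$ | $-\log e\le\gamma\le3$ | $0\le\gamma\le2$ |
| $n^2\ll t\ll n^3$ | $-\log e\le\gamma\le3$ | $\gamma=0$ |

Monotone cubic DNFs have $\gamma=o(1)$ in all three rows. Allowing negations therefore adds at least $(0.83-o(1))t$ to the VC dimension in the first row, but only $o(t)$ in the last.

## 6. Conclusion

We have determined the order of the VC dimension of $t$-term DNFs for every $t\le\binom nk$ and every degree $k\le n^{1-\varepsilon}$. For fixed degree and $t\ll n^k$, we have also found its second-order term for monotone DNFs with $t\gg\log\log n$ and for general DNFs with $t\gg n^{k-1}$. For cubic DNFs with $t=O(n^2)$, we have narrowed the range of the second-order coefficient but have not determined it. Our second-order lower bounds also leave out the case $t=O(\log\log n)$.
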